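# The Time–Accuracy Tradeoff for Sparse Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well Sparse Reduced-Rank Regression (SRRR) can be solved globally within a given time budget. Consider $k$ responses, $p$ predictors forming a design of rank $q$, and a coefficient matrix with rank $r$ and $s$ nonzero rows. For each $D\le s$, we give an algorithm whose time is $p^{O(D)}$ times a polynomial, and whose optimization gap and prediction error are, up to a logarithm, at most

$$\Psi_D=r(k+s)+rs\sqrt{\frac{k}{D+r^2+s^2/q}}.$$

It requires a restricted eigenvalue condition, but no signal strength or eigengap. Whenever $\Psi_D$ exceeds the statistical limit, we prove that every polynomial predictor of degree $D$ has risk at least a constant times $\Psi_D$. The tradeoff has a plateau governed by the rank: raising $D$ from $1$ to $r^2$ gains essentially nothing. It ends at $D=\min(k,s^2/k)$, whatever the rank.

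## 1 Introduction

Sparsity and low rank each make multivariate regression statistically easier, and each can be exploited efficiently. Using both at once leads to a non-convex problem. Given $X\in\mathbb R^{n,p}$ and $Y\in\mathbb R^{n,k}$, SRRR is

$$\mathcal F^*:=\min_{\operatorname{rank}(W)\le r}\mathcal F(W),\qquad \mathcal F(W):=\tfrac12\|Y-XW\|_F^2+\lambda\|W\|_{1,2},\tag{1}$$

where $\|W\|_{1,2}$ is the sum of the Euclidean norms of the rows. If the true matrix has rank $r$ and $s$ nonzero rows, a global minimizer has prediction error of order $r(k+s)$, up to a logarithm. This can be far below the errors $sk$ of the group-Lasso and $r(k+q)$ of reduced-rank regression, where $q=\operatorname{rank}(X)$.

Dubois, Delmas and Obozinski (2019) rewrote (1) in terms of one thin matrix. For small $\lambda$, they proved that proximal gradient descent converges linearly near the global minima, and they asked about global rates. A statistical guarantee depends on the global part of the computation. We therefore study the following question, without fixing the algorithm: *what accuracy does a given amount of time buy?*

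Our answer is the function

$$\Psi_D:=r(k+s)+rs\sqrt{\frac{k}{D+r^2+s^2/q}}.\tag{2}$$

Theorem 5 reaches this accuracy with a budget $p^{O(D)}$, up to a logarithm, both for the objective (1) and for prediction. Theorem 8 and Corollary 10 show that polynomials of degree $D$ cannot predict more accurately, up to a constant. All parameters may grow together.

The lower bound is unconditional, but it concerns polynomial predictors. Degree $D$ is the usual proxy for time $\exp(\tilde O(D))$. That correspondence is a heuristic with known exceptions (Buhai et al., 2025). None of our proofs uses it, and we claim no lower bound for arbitrary algorithms.

Section 2 reviews earlier results. Section 3 reduces SRRR to the search for a subspace and describes the algorithm, which is analyzed in Section 4. Section 5 gives the lower bound, and Section 6 compares the two. Complete proofs are in the appendices.

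## 2 Related Work

Problem (1) was studied by Bunea et al. (2012) and Chen and Huang (2012). The minimax prediction error is of order $r(k+s)+s\log(ep/s)$ (She, 2017; Ma et al., 2020). The two baselines above are analyzed by Lounici et al. (2011) and Bunea et al. (2011). Ma et al. (2020) and Yu et al. (2020) obtain nearly minimax efficient methods under lower bounds on the nonzero singular values of the signal. We borrow from Ma et al. the plan of estimating the right singular space and then running a group-Lasso.

Tradeoffs of the kind considered here are known for sparse PCA with one spike (Ding et al., 2024; Holtzman et al., 2020; d'Orsi et al., 2020). They interpolate between diagonal thresholding (Johnstone and Lu, 2009) and exhaustive search. Ding et al. also prove a matching low-degree bound for testing. These are the closest precedents. They do not determine the dependence on a growing rank, and they involve no design matrix.

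Our algorithm uses three further known ideas: the Fantope relaxation (Vu et al., 2013), the control of large sparse vectors by small ones (Koiran and Zouzias, 2014), and support exchanges (Shalev-Shwartz et al., 2010).

Schramm and Wein (2022) bounded the accuracy of polynomial estimators by joint cumulants. Sohn and Wein (2025) developed the dual certificate method that we use. They obtained the sharp degree for the rank-one planted submatrix, and the spectral threshold for dense spikes of growing rank. Our weighting of inactive rows is modeled on their submatrix certificate. Recent refinements for rank-one models include Tsirkas et al. (2026), Fu and Sohn (2026), Li (2026) and Fu et al. (2026).

To our knowledge, the joint dependence on degree, sparsity and rank in (2) is new. The lower bound combines cumulants that treat each row as one variable with a comparison between rank $r$ and rank $\sqrt d$ at order $d$.

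## 3 Reformulation and algorithm

### 3.1 Model and assumptions

We observe

$$Y=\Theta+E,\qquad \Theta=XW^\star,$$

where $E$ has independent $\mathcal N(0,1)$ entries. A known noise level reduces to this case by scaling. The matrix $W^\star$ has rank at most $r$ and at most $s$ nonzero rows, with $1\le r\le\min(s,k)$ and $s\le p$. Nothing else is assumed about it.

For some $\kappa\in(0,1]$, the design satisfies

$$\kappa\|z\|_2^2\le\|Xz\|_2^2\le\|z\|_2^2\qquad\text{whenever }\ \|z\|_1^2\le 32s\kappa^{-2}\|z\|_2^2.\tag{R}$$

This covers all vectors with at most $32s/\kappa^2$ nonzero entries. After rescaling, (R) holds if $X^TX$ has condition number $1/\kappa$. It also holds with high probability, for an absolute $\kappa$, if $X$ has independent $\mathcal N(0,1/(4n))$ entries and $n\ge Cs\log(ep)$.

Fix $L\ge\log(ep)$ and set

$$\lambda=8(\sqrt r+\sqrt L),\qquad \psi=r(k+s)+sL.$$

The letter $C$ denotes absolute constants. The constants $C_\kappa$, and those hidden in $\lesssim$, depend only on $\kappa$. All projectors are orthogonal. We write $Q_S$ for the projector onto the span of the columns $X_S$, and $\Pi$ for the projector onto the column space of $\Theta$.

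### 3.2 SRRR as the search for a subspace

For a projector $P=VV^T$ on $\mathbb R^k$, minimizing $\mathcal F$ over $\{W:W=WP\}$ is a convex group-Lasso problem with response $YV$. We measure the quality of $P$ by

$$\mathcal B(P):=\|\Theta(I-P)\|_F^2.$$

**Lemma 1.** *With probability at least $1-2e^{-L}$, every $W$ of rank at most $2r$ and every projector $P$ satisfy*

$$\tfrac14\|XW-\Theta\|_F^2\le\mathcal F(W)-\mathcal F(W^\star)+C_\kappa\psi,\tag{3}$$

$$\min_{W'=W'P}\mathcal F(W')\le\mathcal F(W^\star)+\mathcal B(P)+C\psi.\tag{4}$$

The proof is in Appendix B.1. A good subspace thus gives a small objective value, which in turn gives a good predictor.

### 3.3 Algorithms and complexity

For an integer $1\le D\le s$, let

$$\gamma_D:=\min\Big\{r\sqrt{kq},\ \ s\sqrt{kL},\ \ rs\big(\sqrt{kL/D}+L\big)\Big\}.\tag{5}$$

Each term corresponds to one way of finding the subspace. The third uses a semidefinite program in a scalar $\omega$ and symmetric matrices $H\in\mathbb R^{k,k}$ and $Z\in\mathbb R^{p,p}$:

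$$\begin{aligned}\text{minimize }\omega\quad\text{subject to}\quad&0\preceq H\preceq I,\qquad \operatorname{tr}H\le r,\\&X^TY(I-H)Y^TX\preceq kX^TX+Z,\\&\|Z_{T,T}\|_{\rm op}\le\omega\quad\text{for all }T\subset[p],\ |T|\le2D.\end{aligned}\tag{SDP}$$

It seeks a relaxed projector $H$ whose residual is certifiably no larger than noise along sparse directions. Write $\operatorname{top}_r(A)$ for the projector onto $r$ leading right singular vectors of $A$.

**Algorithm 1** (SRRR with budget $D$). *Input:* $X,Y,r,s,\kappa,L,D$.

1. Compute a projector $\hat P$ by the first rule that applies.
   - If $L>k$ or the second term of (5) is smallest, take $\operatorname{top}_r(Q_{\hat S}Y)$, with $\hat S$ from Algorithm 2.
   - If the first term is smallest, take $\operatorname{top}_r(Q_{[p]}Y)$.
   - Otherwise, find a feasible point of (SDP) within $1$ of optimal. Take the spectral projector of $H$ for the eigenvalues at least $1/2$.
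2. Minimize $\mathcal F$ over $\{W=W\hat P\}$ to within $1$, obtaining $\tilde W$.
3. Set $P'=\operatorname{top}_r(X\tilde W)$. Minimize $\mathcal F$ over $\{W=WP'\}$ to within $1$, and return the result $\hat W$.

**Algorithm 2** (Exchange procedure). Set $\ell=s+\lceil16s/\kappa^2\rceil$. If $p\le\ell$, return $[p]$. Otherwise start from any set $S$ of size $\ell$, repeat the following steps $\lceil16s\kappa^{-1}\log(\|Y\|_F^2+k\ell)\rceil$ times, and return the final set.

1. Add the index that most decreases $\|(I-Q_S)Y\|_F^2$.
2. Remove the index whose removal least increases it.

We count arithmetic operations and treat the SVD as a polynomial-time primitive. The program (SDP) is strictly feasible and has $(p+1)^{O(D)}$ constraints of polynomial size. With standard convex solvers, Algorithm 1 takes time $p^{O(D)}\operatorname{poly}(n,k,\log(2+\|Y\|_F))$.

## 4 Global guarantees

### 4.1 Accuracy of the three subspaces

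Each of the following bounds holds with probability at least $1-Ce^{-L}$. The proofs are in Appendices B.2–B.4.

**Lemma 2.** *If $L\le k$, then $\mathcal B(\operatorname{top}_r(Q_{[p]}Y))\lesssim\psi+r\sqrt{kq}$.*

**Lemma 3.** *The output of Algorithm 2 satisfies $\mathcal B(\operatorname{top}_r(Q_{\hat S}Y))\lesssim\psi+s\sqrt{kL}$.*

Adding a variable absorbs about $k$ units of noise, and removing one releases about as much. An exchange therefore responds to signal at the scale of the fluctuations, which is $\sqrt k$.

**Lemma 4.** *The projector obtained from (SDP) has rank at most $2r$ and satisfies $\mathcal B(\hat P)\lesssim\psi+rs(\sqrt{kL/D}+L)$.*

### 4.2 Accuracy as a function of time

**Theorem 5.** *Assume (R) and let $1\le D\le s$. The output of Algorithm 1 has rank at most $r$. With probability at least $1-Ce^{-L}$,*

$$\mathcal F(\hat W)-\mathcal F^*\lesssim\psi+\gamma_D\qquad\text{and}\qquad\|X(\hat W-W^\star)\|_F^2\lesssim\psi+\gamma_D.$$

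*On the same event, both bounds hold for every $W$ of rank at most $r$ with $\mathcal F(W)\le\mathcal F(\hat W)$.*

The proof is in Appendix B.5. Dubois et al. (2019) minimize $U\mapsto\min_{V^TV=I}\mathcal F(UV^T)$, up to an additive constant, by a monotone method. Started from the left factor of $\hat W$, all its iterates inherit these guarantees.

## 5 Lower bound analysis

### 5.1 A hard distribution

We first take $X=I_m$ with $m\ge s$, so that $Y=W+E$. Let $D\ge1$ and assume

$$N:=D+r^2+s^2/m\le k.$$

For $0<\eta\le1/400$, draw the rows of $W$ as

$$W_i=\mu\,b_i\,Vg_i,\qquad \mu^2=\frac{\eta}{\sqrt{kN}}.\tag{6}$$

Here $V\in\mathbb R^{k,r}$ and $g_i\in\mathbb R^r$ are standard Gaussian, $b_i$ is Bernoulli with mean $\rho=s/(2m)$, and all are independent. The rank of $W$ is at most $r$. By Chernoff's bound, it has at most $s$ nonzero rows with probability at least $1-e^{-s/6}$. An active row has mean energy

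$$a:=\mu^2rk=\eta r\sqrt{k/N}.$$

The role of $r^2$ has an informal explanation. A single row displays its whole energy $a$ against fluctuations of size $\sqrt k$. A group of $D\ge r$ active rows spreads its energy over $r$ directions, and displays eigenvalues $Da/r$ against fluctuations $\sqrt{kD}$. Groups become more useful than single rows only when $D>r^2$.

### 5.2 Row-wise cumulants

In this subsection all expectations are conditional on $b_1=1$. For $\beta\in\mathbb N^{m,k}$ with rows $\beta_i$, let $R(\beta)=\{i\ge2:\beta_i\ne0\}$. For $c\in[k]$, let $K_{c,\beta}$ be the joint cumulant of the following list:

- the target $W_{1c}$;
- $\beta_{1c'}$ copies of $W_{1c'}$, for each $c'\in[k]$;
- for each $i\in R(\beta)$, the monomial $W_i^{\beta_i}$, counted as one variable.

**Lemma 6.** *Every real polynomial $h$ of degree at most $D$ satisfies*

$$\mathbb E(h(Y)-W_{1c})^2\ge\mathbb EW_{1c}^2-\sum_{|\beta|\le D}\frac{K_{c,\beta}^2}{\beta!\,(1-\rho)^{|R(\beta)|}}.$$

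The proof is in Appendix C.1. Each $b_i$ occurs in only one argument of the cumulant, so it factors out. What remains is a sum of nonnegative terms indexed by Gaussian pairings.

### 5.3 Counting connected pairings

Consider $2d$ slots divided into $t+1$ groups of sizes $2j_0,\dots,2j_t$, with all $j_i\ge1$. For pairings $\sigma,\pi$ of the slots, let $\operatorname{cyc}(\sigma,\pi)$ be the number of connected components of their union. Define

$$w_r(\sigma):=\sum_\pi r^{\operatorname{cyc}(\sigma,\pi)},$$

where $\pi$ ranges over the pairings that stay within groups. We call $\sigma$ *connected* if its pairs form a connected multigraph on the groups.

**Lemma 7.** *If $\max(d,r^2)\le N$, then*

$$\sum_{\sigma\ \mathrm{connected}}w_r(\sigma)^2\le(N/d)^{d-t}\,(6d)^d\prod_{i=0}^t(2j_i)!.$$

The proof is in Appendix C.2. Connectivity limits the degree of $w_r(\sigma)$ in $r$. This lets us replace $r$ by $\lceil\sqrt d\rceil$, a rank at which the sum over all pairings is small enough.

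### 5.4 Proving the lower bound

The two lemmas give the following results, proved in Appendices C.3 and C.4.

**Theorem 8.** *Under (6), every map $h:\mathbb R^{m,k}\to\mathbb R^{m,k}$ whose entries are polynomials of degree at most $D$ satisfies*

$$\mathbb E\|h(Y)-W\|_F^2\ge(1-200\eta)\,\mathbb E\|W\|_F^2,\qquad\text{where}\quad\mathbb E\|W\|_F^2=\frac\eta2\,rs\sqrt{\frac kN}.$$

**Corollary 9.** *Let $J$ be a set of $m\ge s$ columns of $X$ with*

$$\kappa I\preceq X_J^TX_J\preceq I,\tag{7}$$

*and suppose $N\le k$. Draw $W_J^\star$ from (6) with $\eta=1/400$, and set the other rows to zero. Every predictor $\hat\Theta$ of degree at most $D$ in $Y$, with arbitrary dependence on $X$, satisfies*

$$\mathbb E\|\hat\Theta-XW^\star\|_F^2\ge\frac{\kappa}{1600}\,rs\sqrt{\frac{k}{D+r^2+s^2/m}}.$$

## 6 The tradeoff

The bounds meet when (7) holds with $m$ of order $q$. This is so for both designs of Section 3.1. One takes $m=p$ for the first, and $m=\min(p,\lfloor n/4\rfloor)$ for the Gaussian one.

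**Corollary 10.** *Assume (R), and (7) for some $m\ge\max(s,q/5)$. Let $1\le D\le s$.*

1. *With probability at least $1-Ce^{-L}$, the optimization gap and prediction error of Algorithm 1 are at most $C_\kappa L\Psi_D$.*
2. *If $\Psi_D\ge4r(k+s)$, every predictor of degree at most $D$ has risk at least $\kappa\Psi_D/5000$ under the distribution of Corollary 9.*

The proof is in Appendix C.4. In the case excluded from the second statement, $\Psi_D$ is already of the order of the statistical limit $r(k+s)$.

Put $D_0=r^2+s^2/q$ and $D_1=\min(k,s^2/k)$. If $D_0\ge D_1$, polynomial time reaches the statistical limit up to a logarithm. Otherwise there are three regimes.

| Budget | Order of $\Psi_D$ |
|---|---|
| $1\le D\le D_0$ | $\min\{s\sqrt k,\ r\sqrt{kq}\}$, independent of $D$ |
| $D_0\le D\le D_1$ | $rs\sqrt{k/D}$ |
| $D\ge D_1$ | $r(k+s)$ |

For example, take $X=I$, $p=k^4$, $s=k^2$, $r=k^{1/4}$ and $D=k^\delta$. The group-Lasso guarantees error $k^3$. The rate $\Psi_D$ is $k^{5/2}$ for all $\delta\le1/2$. It then falls as $k^{11/4-\delta/2}$ and reaches the minimax order $k^{9/4}$ at $\delta=1$. The time at that point is $\exp(\tilde O(k))$, whereas enumerating subspaces or supports costs $\exp(\tilde O(k^{5/4}))$ or $\exp(\tilde O(k^2))$.

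## Conclusion

We gave global guarantees for SRRR at every time budget, and a matching lower bound for polynomial predictors of the corresponding degree. The rank determines when additional computation starts to help, but not how much is needed to reach the statistical limit.

By (3), any solver with optimization gap $\delta$ has prediction error $O(\delta+\psi)$. A substantially better global rate for (1) would therefore also beat the prediction rate $\Psi_D$. It remains open to derive the plateau for all algorithms from a standard hardness assumption, and to remove the logarithm between the bounds.

## A Gaussian facts

**Fact 11** (Ledoux, 2001; Vershynin, 2018; Laurent and Massart, 2000). *Let $G\in\mathbb R^{u,v}$ be standard Gaussian and let $x>0$.*

(a) *If $\phi$ is $M$-Lipschitz for the Frobenius norm, then $\phi(G)$ exceeds its mean by more than $M\sqrt{2x}$ with probability at most $e^{-x}$. The same holds for the median.*

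(b) *We have $\mathbb E\|G\|_{\rm op}\le\sqrt u+\sqrt v$. With probability at least $1-2e^{-x}$,*
$$\|G^TG-uI\|_{\rm op}\le C\big(\sqrt{u(v+x)}+v+x\big).$$

(c) *For fixed $A\succeq0$, with probability at least $1-2e^{-x}$,*
$$|\langle A,GG^T-vI\rangle|\le2\|A\|_F\sqrt{vx}+2\|A\|_{\rm op}\,x.$$

Since $\Pi$ has rank at most $r$, part (a) gives, with probability at least $1-e^{-L}$,

$$\|\Pi E\|_F^2\le2rk+4L.\tag{8}$$

We work on this event throughout Appendix B.

**Fact 12** (Leonov and Shiryaev, 1959).

(a) *For random variables with finite moments,*
$$\mathbb E\Big[x\prod_{i\in A}z_i\Big]=\sum_{B\subset A}\operatorname{cum}\big(x,(z_i)_{i\in B}\big)\ \mathbb E\prod_{i\in A\setminus B}z_i.$$

(b) *The joint cumulant of a list of monomials in centered jointly Gaussian variables is given by Wick's sum over pairings of their factors, restricted to the pairings that connect the whole list.*

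## B Proofs for Sections 3 and 4

### B.1 Proof of Lemma 1

*The noise term.* Let $r'=\min(3r,k)$. For $V\in\mathbb R^{k,r'}$, define the convex function

$$\phi(V)=\sup_{\|XU\|_F\le1}\Big\{\langle EV,XU\rangle-\frac\lambda2\|U\|_{1,2}\Big\}.$$

Fix $V$ with $\|V\|_{\rm op}\le2$. By Fact 11(a), with probability at least $1-pe^{-L}>1/2$,

$$\max_j\|V^TE^TX_j\|_2\le2\sqrt{3r}+2\sqrt{2L}\le\lambda/2.$$

On this event $\phi(V)=0$. Hence $\phi(V)$ has median zero. It is also $2$-Lipschitz in $E$.

The unit ball of the operator norm has a $1/2$-net $\mathcal V$ of size at most $5^{3rk}$, and it lies in the convex hull of $2\mathcal V$. Apply Fact 11(a) on $2\mathcal V$ and use convexity. With probability at least $1-e^{-L}$, we get $\phi\le\nu:=C\sqrt{rk+L}$ on the whole ball.

Any $\Delta$ of rank at most $3r$ can be written $UV^T$ with $V^TV=I_{r'}$. By homogeneity,

$$\langle E,X\Delta\rangle\le\frac\lambda2\|\Delta\|_{1,2}+\nu\|X\Delta\|_F.$$

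*Proof of (3).* Let $\Delta=W-W^\star$. The sparsity of $W^\star$ gives $\|W\|_{1,2}-\|W^\star\|_{1,2}\ge\|\Delta\|_{1,2}-2\sqrt s\|\Delta\|_F$. Therefore

$$\mathcal F(W)-\mathcal F(W^\star)\ge\tfrac12\|X\Delta\|_F^2-\nu\|X\Delta\|_F+\frac\lambda2\big(\|\Delta\|_{1,2}-4\sqrt s\|\Delta\|_F\big).\tag{9}$$

Condition (R) implies $\|Xz\|_2^2\ge\kappa(\|z\|_2^2-\|z\|_1^2/(32s))$ for every $z$, since the right side is negative outside the cone. Summing over the columns of $\Delta$ and using Minkowski's inequality gives

$$\|X\Delta\|_F^2\ge\kappa\big(\|\Delta\|_F^2-\|\Delta\|_{1,2}^2/(32s)\big).$$

If the bracket in (9) is negative, it follows that $\|\Delta\|_F\le\sqrt{2/\kappa}\,\|X\Delta\|_F$. In all cases, the right side of (9) is thus at least

$$\tfrac12\|X\Delta\|_F^2-\big(\nu+2\lambda\sqrt{2s/\kappa}\big)\|X\Delta\|_F\ge\tfrac14\|X\Delta\|_F^2-C_\kappa\psi.$$

*Proof of (4).* Since $\|W^\star P\|_{1,2}\le\|W^\star\|_{1,2}$,

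$$\mathcal F(W^\star P)-\mathcal F(W^\star)\le\tfrac12\mathcal B(P)+\langle\Pi E,\Theta(I-P)\rangle\le\mathcal B(P)+\tfrac12\|\Pi E\|_F^2.$$

We conclude with (8). ∎

### B.2 Proof of Lemma 2

Let $Q=Q_{[p]}$ and $P=\operatorname{top}_r(QY)$. Choose a projector $P^\star$ of rank $r$ with $\Theta P^\star=\Theta$. Expand $\|QYP\|_F^2\ge\|QYP^\star\|_F^2$ and use $\operatorname{tr}(P-P^\star)=0$:

$$\begin{aligned}\mathcal B(P)&\le-2\langle\Theta(I-P),E\rangle+\langle E^TQE-qI,P-P^\star\rangle\\&\le2\sqrt{\mathcal B(P)}\,\|\Pi E\|_F+2r\|E^TQE-qI\|_{\rm op}.\end{aligned}$$

By Fact 11(b) with $x=L\le k$, the last norm is at most $C(\sqrt{kq}+k)$. Together with (8), this gives the claim. ∎

### B.3 Proof of Lemma 3

Let $\mathcal E(S)=\|(I-Q_S)\Theta\|_F^2$. We first show

$$\mathcal E(\hat S)\lesssim sL+s\sqrt{kL}.\tag{10}$$

This is trivial if $p\le\ell$, so assume $p>\ell$. Let $S^\star$ be the row support of $W^\star$. Since $\ell+1+s\le32s/\kappa^2$, condition (R) applies to every set of columns used below.

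For $|S|\le\ell+1$, put

$$\begin{aligned}\Phi(S)&=\|(I-Q_S)Y\|_F^2+k|S|-\|E\|_F^2\\&=\mathcal E(S)+2\langle(I-Q_S)\Theta,E\rangle-\langle Q_S,EE^T-kI\rangle.\end{aligned}$$

Each addition and each removal in Algorithm 2 is optimal for $\Phi$. A full exchange cannot increase $\Phi$, because the added index may be removed again.

*Concentration.* Let $A_S=X_{S^\star\setminus S}^T(I-Q_S)$. Let $A'_S$ consist of the rows of $\sqrt\kappa\,(X_S^TX_S)^{-1}X_S^T$ indexed by $S\setminus S^\star$. Both matrices have operator norm at most $1$ and rank at most $\ell+1$. Set

$$x=(\ell+2)L,\qquad\xi=6x+2\sqrt{(\ell+1)kx}.$$

For either matrix $A$,

$$\|AY\|_F^2-k\|A\|_F^2=\|A\Theta\|_F^2+2\langle A^TA\Theta,E\rangle+\langle A^TA,EE^T-kI\rangle.$$

Apply Fact 11(a) to the linear terms, Fact 11(c) to the quadratic terms, and the inequality $2y\sqrt{2x}\le y^2/2+4x$. There are at most $e^{(\ell+1)L}$ sets $S$. With probability at least $1-12e^{-L}$, for all of them and for $A\in\{A_S,A'_S\}$,

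$$|\Phi(S)-\mathcal E(S)|\le\tfrac12\mathcal E(S)+\xi,\tag{11}$$

$$\tfrac12\|A\Theta\|_F^2-\xi\le\|AY\|_F^2-k\|A\|_F^2\le\tfrac32\|A\Theta\|_F^2+\xi.\tag{12}$$

Now suppose $|S|=\ell$ and $\mathcal E(S)\ge4\xi/\kappa$.

*Addition.* Write $A=A_S$, with rows $a_j^T$. By (R), $AA^T\succeq\kappa I$. With $B=W^\star_{S^\star\setminus S}$, we have $(I-Q_S)\Theta=A^TB$ and $A\Theta=AA^TB$. Hence $\|A\Theta\|_F^2\ge\kappa\mathcal E(S)$.

Since $Q_{S\cup\{j\}}-Q_S$ projects onto $a_j$, (12) gives

$$\sum_{j\in S^\star\setminus S}\|a_j\|_2^2\big[\Phi(S)-\Phi(S\cup\{j\})\big]=\|AY\|_F^2-k\|A\|_F^2\ge\frac\kappa4\mathcal E(S).$$

The weights sum to at most $s$. The best addition therefore lowers $\Phi$ by at least $\kappa\mathcal E(S)/(4s)$.

*Removal.* Let $S'$ be the enlarged set, and now write $A=A'_{S'}$, with rows $a_j^T$. Let $B$ be supported on $S'$ with $XB=Q_{S'}\Theta$. Then

$$\|A\Theta\|_F^2=\kappa\|B_{S'\setminus S^\star}\|_F^2\le\kappa\|B-W^\star\|_F^2\le\mathcal E(S')\le\mathcal E(S).$$

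The vector $a_j$ lies in the span of $X_{S'}$ and is orthogonal to its columns other than $X_j$. So $Q_{S'}-Q_{S'\setminus\{j\}}$ projects onto $a_j$, and (12) gives

$$\sum_{j\in S'\setminus S^\star}\|a_j\|_2^2\big[\Phi(S'\setminus\{j\})-\Phi(S')\big]\le2\mathcal E(S).$$

Each weight is at least $\kappa$, and there are at least $16s/\kappa^2$ terms. The best removal therefore raises $\Phi$ by at most $\kappa\mathcal E(S)/(8s)$.

*Convergence.* By (11), $\Phi(S)\le2\mathcal E(S)$. The value after the exchange is thus at most $(1-\kappa/(16s))\Phi(S)$. Initially $\Phi\le\|Y\|_F^2+k\ell$. So if every iterate has $\mathcal E(S)\ge4\xi/\kappa$, the final value is at most $1$.

Otherwise some iterate has $\Phi\le7\xi/\kappa$ by (11), and this bound persists. In both cases (11) gives $\mathcal E(\hat S)\le16\xi/\kappa$, which proves (10).

*The subspace.* Let $P=\operatorname{top}_r(Q_{\hat S}Y)$ and $\Delta=Q_{\hat S}YP-Q_{\hat S}\Theta$. This matrix has rank at most $2r$. Optimality of the truncated SVD gives $\|\Delta\|_F^2\le2\langle Q_{\hat S}E,\Delta\rangle$.

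For fixed $S$ with $|S|\le\ell$, the quantity

$$\sup\{\langle Q_SE,M\rangle:\operatorname{rank}M\le2r,\ \|M\|_F\le1\}$$

is $1$-Lipschitz in $E$, with mean at most $\sqrt{2r}(\sqrt\ell+\sqrt k)$. A union bound over $S$ gives $\|\Delta\|_F^2\lesssim\psi$ with probability at least $1-e^{-L}$. Finally,

$$\sqrt{\mathcal B(P)}\le\|\Theta-Q_{\hat S}YP\|_F\le\sqrt{\mathcal E(\hat S)}+\|\Delta\|_F.\qquad∎$$

### B.4 Proof of Lemma 4

*A feasible point.* Take $H=P^\star$ as in Appendix B.2, and $Z=X^T(EE^T-kI)X$. The matrix inequality in (SDP) holds because

$$Y(I-P^\star)Y^T=E(I-P^\star)E^T\preceq EE^T.$$

For $|T|\le2D$, write $X_T=OR$, where $O$ has orthonormal columns and $\|R\|_{\rm op}\le1$. Then $\|Z_{T,T}\|_{\rm op}\le\|O^TEE^TO-kI\|_{\rm op}$. Apply Fact 11(b) with $x=3DL$ to each of the at most $e^{2DL}$ sets $T$. With probability at least $1-2e^{-L}$, the point computed by the algorithm therefore has

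$$\omega\le C\big(\sqrt{kDL}+DL\big).\tag{13}$$

*Rounding.* Let $(H,Z,\omega)$ now be the computed point. Since $0\preceq H\preceq I$ and $\operatorname{tr}H\le r$, we have $\operatorname{rank}\hat P\le2r$ and $I-\hat P\preceq2(I-H)$.

A unit vector in the column space of $\Theta$ has the form $u=Xz$, where $z$ is $s$-sparse and $\|z\|_2^2\le1/\kappa$. Split $z$ into at most $2s/D$ vectors $z^{(i)}$ with disjoint supports of size at most $D$. Any two of them are supported in a common set of size at most $2D$. Hence

$$z^TZz\le\omega\Big(\sum_i\|z^{(i)}\|_2\Big)^2\le\frac{2s\omega}{\kappa D}.$$

The matrix inequality in (SDP) now gives $u^TY(I-H)Y^Tu\le k+2s\omega/(\kappa D)$. Summing over an orthonormal basis of the column space of $\Theta$,

$$\|\Pi Y(I-\hat P)\|_F^2\le2r\Big(k+\frac{2s\omega}{\kappa D}\Big).$$

Since $\sqrt{\mathcal B(\hat P)}\le\|\Pi Y(I-\hat P)\|_F+\|\Pi E\|_F$, the claim follows from (8) and (13). ∎

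### B.5 Proof of Theorem 5

If $L>k$, then $s\sqrt{kL}\le\psi$. So in every case Lemmas 2–4 give $\mathcal B(\hat P)\lesssim\psi+\gamma_D$, with $\operatorname{rank}\hat P\le2r$. By (4) and then (3),

$$\|X\tilde W-\Theta\|_F^2\lesssim\psi+\gamma_D.$$

As $\Theta$ has rank at most $r$, optimality of the truncated SVD gives $\|X\tilde W(I-P')\|_F\le\|X\tilde W-\Theta\|_F$. The triangle inequality yields $\mathcal B(P')\le4\|X\tilde W-\Theta\|_F^2$. A second use of (4) gives

$$\mathcal F(\hat W)\le\mathcal F(W^\star)+C_\kappa(\psi+\gamma_D).$$

The same bound holds for any $W$ with a smaller objective value. Inequality (3) turns it into the prediction bound. Inequality (3) also gives $\mathcal F^*\ge\mathcal F(W^\star)-C_\kappa\psi$, and hence the bound on the gap. ∎

## C Proofs for Sections 5 and 6

### C.1 Proof of Lemma 6

We condition on $b_1=1$. Let $\mathrm{He}_\alpha$ be the products of monic Hermite polynomials. They satisfy

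$$\mathbb E[\mathrm{He}_\alpha(E)\mathrm{He}_\beta(E)]=\beta!\,\mathbf 1_{\alpha=\beta},\qquad\mathrm{He}_\alpha(W+E)=\sum_{\beta\le\alpha}\binom\alpha\beta W^{\alpha-\beta}\,\mathrm{He}_\beta(E).$$

Define

$$\chi_\beta=\frac{\mathrm{He}_\beta(E)}{\beta!}\prod_{i\in R(\beta)}\frac{1-b_i}{1-\rho},\qquad\zeta=\sum_{|\beta|\le D}K_{c,\beta}\,\chi_\beta.$$

The $\chi_\beta$ are orthogonal, with $\mathbb E\chi_\beta^2=(1-\rho)^{-|R(\beta)|}/\beta!$. So $\mathbb E\zeta^2$ is the sum in the statement.

Write $\beta\sqsubseteq\alpha$ if $\beta_1\le\alpha_1$ and $\beta_i\in\{0,\alpha_i\}$ for every $i\ge2$. Because $(1-b_i)W_i=0$,

$$\mathbb E[\mathrm{He}_\alpha(Y)\chi_\beta]=\mathbf 1_{\beta\sqsubseteq\alpha}\binom{\alpha_1}{\beta_1}\mathbb EW^{\alpha-\beta}.$$

For $|\alpha|\le D$, it follows that

$$\mathbb E[\mathrm{He}_\alpha(Y)\zeta]=\sum_{\beta\sqsubseteq\alpha}\binom{\alpha_1}{\beta_1}K_{c,\beta}\,\mathbb EW^{\alpha-\beta}=\mathbb E[W_{1c}W^\alpha]=\mathbb E[\mathrm{He}_\alpha(Y)W_{1c}].$$

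The middle equality is Fact 12(a), applied to the list that defines $K_{c,\alpha}$.

These $\mathrm{He}_\alpha$ span the polynomials of degree at most $D$, so $\mathbb E[h(Y)\zeta]=\mathbb E[h(Y)W_{1c}]$. Therefore

$$\mathbb E(h(Y)-W_{1c})^2=\mathbb EW_{1c}^2-\mathbb E\zeta^2+\mathbb E(h(Y)-\zeta)^2\ge\mathbb EW_{1c}^2-\mathbb E\zeta^2.\qquad∎$$

### C.2 Proof of Lemma 7

Let $\sigma$ be connected. Its multigraph has $t+1$ vertices and $d$ edges, so its cycle space over $\mathbb F_2$ has dimension $d-t$. If $\pi$ stays within groups, each component of $\sigma\cup\pi$ traces a nonempty closed trail in this multigraph. The trails are edge-disjoint, hence linearly independent. Thus

$$\operatorname{cyc}(\sigma,\pi)\le d-t.$$

Let $u=\lceil\sqrt d\rceil$. Since $\max(1,r^2/u^2)\le N/d$, we obtain

$$w_r(\sigma)^2\le(N/d)^{d-t}\,w_u(\sigma)^2.\tag{14}$$

Let $G\in\mathbb R^{u,u}$ and $z_i,z_i'\in\mathbb R^u$ be independent standard Gaussians. Apply Wick's formula first to $G$, and then separately to the $z_i$ and the $z_i'$. This gives

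$$\sum_{\text{all }\sigma}w_u(\sigma)^2=\mathbb E\prod_{i=0}^t(z_i^TGz_i')^{2j_i}.$$

Given $G$, the factors are independent. By Minkowski's inequality in $L^j$,

$$\mathbb E\big[(z^TGz')^{2j}\mid G\big]=(2j-1)!!\ \mathbb E\big[\|Gz'\|_2^{2j}\mid G\big]\le\big((2j-1)!!\big)^2\|G\|_F^{2j}\le(2j)!\,\|G\|_F^{2j}.$$

Finally, $\mathbb E\|G\|_F^{2d}\le(u^2+2d)^d\le(6d)^d$. Combining these bounds with (14) proves the lemma. ∎

### C.3 Proof of Theorem 8

Let

$$\Sigma=\sum_{c=1}^k\ \sum_{|\beta|\le D}\frac{K_{c,\beta}^2}{\beta!\,(1-\rho)^{|R(\beta)|}}.$$

Keep only the loss on active rows, and apply Lemma 6 to each row by symmetry. This gives

$$\mathbb E\|h(Y)-W\|_F^2\ge m\rho\,(a-\Sigma).$$

Since $\mathbb E\|W\|_F^2=m\rho a$ and $a\ge\eta$, it suffices to show $\Sigma\le200\eta^2$.

*One cumulant.* Let $t=|R(\beta)|$. Each $b_i$ with $i\in R(\beta)$ is independent of the other variables and multiplies exactly one argument of $K_{c,\beta}$. Together they contribute a factor $\rho^t$.

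The arguments contain $|\beta|+1$ entries of $W$ in total, which we call slots. A slot in row $i$ and column $c'$ carries the factor $\mu\sum_{l=1}^rV_{c'l}\,g_{il}$. Expand by multilinearity and apply Fact 12(b).

A contributing Wick pairing consists of a pairing $\sigma$ of the $V$-factors and a pairing $\pi$ of the $g$-factors. The pairing $\sigma$ joins slots in the same column, and $\pi$ joins slots in the same row. Summing over the labels $l$ gives the weight $r^{\operatorname{cyc}(\sigma,\pi)}$.

In particular, the cumulant vanishes unless each row has an even number of slots. Write these numbers as $2j_0$ for row $1$, including the target, and $2j_1,\dots,2j_t$ for the other rows. Their sum is $2d=|\beta|+1$, so $d\le D\le N\le k$.

Since $\pi$ stays within rows, $(\sigma,\pi)$ can connect all the arguments only if $\sigma$ connects the rows. All weights are nonnegative, so

$$0\le K_{c,\beta}\le\rho^t\mu^{2d}\sum_{\sigma\ \mathrm{connected}}\delta_\sigma(\mathbf c)\,w_r(\sigma).\tag{15}$$

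Here $\mathbf c\in[k]^{2d}$ lists the columns of the slots, and $\delta_\sigma(\mathbf c)$ indicates that $\mathbf c$ is constant on each pair of $\sigma$.

*Summing over columns.* Fix $R(\beta)$ and $j_0,\dots,j_t$. A row $\beta_i$ corresponds to $|\beta_i|!/\beta_i!$ ordered lists of columns. The sum over $(c,\beta)$ with weight $1/\beta!$ is therefore a sum over $\mathbf c\in[k]^{2d}$ with weight $2j_0/\prod_i(2j_i)!$.

We have $\sum_{\mathbf c}\delta_\sigma(\mathbf c)\delta_{\sigma'}(\mathbf c)=k^{\operatorname{cyc}(\sigma,\sigma')}$. By Wick's formula for the $d$-th moment of a $\chi^2_k$ variable,

$$\sum_{\text{all }\sigma'}k^{\operatorname{cyc}(\sigma,\sigma')}=k(k+2)\cdots(k+2d-2)\le(3k)^d.$$

Using $2w_r(\sigma)w_r(\sigma')\le w_r(\sigma)^2+w_r(\sigma')^2$, we get

$$\sum_{\mathbf c}\Big(\sum_{\sigma\ \mathrm{connected}}\delta_\sigma(\mathbf c)\,w_r(\sigma)\Big)^2\le(3k)^d\sum_{\sigma\ \mathrm{connected}}w_r(\sigma)^2.\tag{16}$$

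*Summing over rows.* There are at most $m^t/t!$ choices of $R(\beta)$, and $m\rho^2/(1-\rho)\le s^2/(2m)\le N$. By (15), (16) and Lemma 7, a given tuple $(j_0,\dots,j_t)$ contributes to $\Sigma$ at most

$$2d\,\frac{N^t}{t!}\,(3k\mu^4)^d\Big(\frac Nd\Big)^{d-t}(6d)^d=2d\,(18\eta^2)^d\,\frac{d^t}{t!}\le2d\,(18e\eta^2)^d.$$

There are $2^{d-1}$ tuples of positive integers with sum $d$. Since $36e<100$ and $\eta\le1/400$,

$$\Sigma\le\sum_{d\ge1}d\,(100\eta^2)^d=\frac{100\eta^2}{(1-100\eta^2)^2}\le200\eta^2.\qquad∎$$

### C.4 Proofs of Corollaries 9 and 10

*Corollary 9.* Let $Y_0=W_J^\star+E_0$ follow the model of Section 5.1, and let $E'\in\mathbb R^{n,k}$ be an independent standard Gaussian matrix. By (7), we may realize the observation as

$$Y=X_JY_0+(I-X_JX_J^T)^{1/2}E'.$$

Let $h=(X_J^TX_J)^{-1}X_J^T\hat\Theta$. Then

$$\|\hat\Theta-XW^\star\|_F^2\ge\|X_J(h-W_J^\star)\|_F^2\ge\kappa\|h-W_J^\star\|_F^2.$$

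Given $E'$, the map $h$ is a polynomial of degree at most $D$ in $Y_0$. Theorem 8 with $\eta=1/400$ gives the bound. ∎

*Corollary 10.* Put $N_q=D+r^2+s^2/q$. From (5),

$$\gamma_D\le rsL+\sqrt L\;rs\sqrt{\frac{k}{\max(D,\,r^2,\,s^2/q)}}\le rsL+\sqrt{3L}\;rs\sqrt{k/N_q}.$$

So $\psi+\gamma_D\le CL\Psi_D$, and Theorem 5 gives the first statement.

If $\Psi_D\ge4r(k+s)$, then $rs\sqrt{k/N_q}\ge\frac34\Psi_D\ge3rs$. Hence $N_q\le k/9$, and $N\le5N_q\le k$. Corollary 9 applies and bounds the risk below by

$$\frac{\kappa}{1600\sqrt5}\cdot\frac34\,\Psi_D\ge\frac{\kappa\Psi_D}{5000}.\qquad∎$$
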